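# Convexification of Generalized Network Flows with Multi-Terminal Devices and Several Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract** Sojoudi, Fattahi and Lavaei proved that a convex relaxation finds the optimal injections of every feasible flow network with convex decreasing scalar lines, convex increasing costs and two-sided bounds on the injections. We determine how far this theorem extends. Lines are replaced by devices, which are arbitrary compact sets of flows with any number of terminals, each carrying one of $d$ commodities. For every subset $I$ of the commodities, we define a class of $I$-admissible devices. If all devices of a feasible network belong to one class, then replacing them by their convex hulls preserves the optimal value of every nondecreasing lower semicontinuous cost. No constraint qualification is needed. Conversely, if a family of devices lies in none of these $2^d$ classes, then feasible networks of such devices and lossless lines can have a relaxation gap proportional to their size, and their optimal value is NP-hard to approximate. We describe the admissible two-terminal and lossless devices of one commodity. We also show that a continuous multi-phase line, strictly decreasing in each phase, belongs to one of the classes only if it splits into scalar lines and an affine block.

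**Keywords** Network flow · Lossy networks · Convex relaxation · Multi-commodity flow · Linking property · NP-hardness

## 1 Introduction

The theory of network flows began with lossless lines [1] and lines with constant gains [2]. It was later extended to concave gains [3–5], and to hyperedges described by convex sets [6, 7]. The nonlinear models are convex because surplus flow may be discarded, or because nothing is gained by discarding it. This reasoning breaks down when injections are bounded from below. A relaxation can then meet a lower bound by dissipating flow in a way that the network cannot.

Lavaei, Tse and Zhang [8] handled two-sided bounds for power flows on trees. The closest result to ours is due to Sojoudi, Fattahi and Lavaei [9], who treated the generalized network flow (GNF) problem on arbitrary graphs. The two flows of each line are related by a convex, strictly decreasing function, and the cost is separable, convex and strictly increasing. Their main theorem states that a convex relaxation finds the optimal injections, provided that GNF is feasible and a Slater-type condition holds. They left open the extension to vector-valued flows and to broader coupling constraints.

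We address both questions by allowing each component of the network to be an arbitrary compact set. With $d$ commodities, we show that there are exactly $2^d$ maximal families of components for which convexification is exact in every feasible network with a nondecreasing cost. Lossless lines are always allowed in these networks. For $d=1$, one family consists of the convex sets. The other contains the lines of [9] and many non-convex multi-terminal components. Outside these families, no polynomial-time method finds the optimal value of all feasible instances, unless P = NP.

Hardness was previously known for particular non-convex components, such as lines with convex gains [10] or fixed fees [7]. Our arguments draw on several earlier ideas:

- Admissibility is a variant of the *linking property* of flows and base polyhedra [1, 11].
- Separating nodes by the signs of their prices already appears in [9].
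- The proof of Lemma 2 is modeled on the proximal-normal proofs of invariance theorems [12].
- The alternative between an exact relaxation and NP-hardness, proved by expressing new cost functions through gadgets, follows the pattern of Thapper and Živný [13] for finite-valued constraint satisfaction. Their theorem concerns finite domains and freely shared variables, and does not apply here.

### 1.1 Application in Power Systems

Lower bounds on injections represent fixed loads and minimum generation levels. Several exactness results for optimal power flow require some of these bounds to be removed; see [14]. The theorem of [9] avoids this for scalar lines. Our results also cover multi-port converters or control areas with a convex, monotone loss law, and lossless substations with submodular limits on groups of flows. For multi-phase lines, they show that nonlinear coupling between the phases rules out any theorem valid for all feasible networks.

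### 1.2 Notations

- Inequalities between vectors are entrywise. The entrywise minimum and maximum are $x\wedge y$ and $x\vee y$, and $x^+=x\vee 0$.
- $\mathcal B(l,u)$ is the box $\{z: l\le z\le u\}$, and $\|\cdot\|$ is the Euclidean norm.
- Every coordinate is labeled by a commodity in $\{1,\dots,d\}$. For a set $I$ of commodities, $J$ denotes its complement. The subvectors with labels in $I$ and $J$ are $z_I$ and $z_J$.
- Given $I$, we write $x\preceq y$ if $x_I\le y_I$ and $x_J=y_J$.
- $[\pi]$ is obtained from $\pi$ by replacing $\pi_I$ with $\pi_I^+$.
- $\hat T$ is the convex set of all $u$ such that $w\preceq u$ for some $w\in\operatorname{conv}T$.

## 2 Problem Statement and Contributions

**Definition 1** A *device* is a nonempty compact set $T\subset\mathbb R^k$ with labeled coordinates, called *terminals*. The entry $z_i$ of $z\in T$ is the flow entering the device at terminal $i$. A *network* consists of $n$ labeled nodes and finitely many devices $T_e$, with each terminal connected to a node of the same label.

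A bus with a vector injection is thus represented by one node per commodity. Let $\mathcal T=\prod_eT_e$, and let $A$ be the node-terminal incidence matrix, with blocks $A_e$. Each column of $A$ is a standard unit vector. The *injection vector* of a flow $z$ is $p=Az$, and the *injection region* is $\mathcal P=A\mathcal T$. Let $\mathcal B\subset\mathbb R^n$ be a box and $F:\mathbb R^n\to\mathbb R$ a lower semicontinuous cost.

**Vector generalized network flow (VGNF) problem:**
$$\min F(Az)\quad\text{subject to}\quad Az\in\mathcal B,\qquad z_e\in T_e\ \ \forall e. \tag{1}$$

**Convexified VGNF (CVGNF) problem:** For compact convex sets $C_e\supseteq T_e$,
$$\min F(Az)\quad\text{subject to}\quad Az\in\mathcal B,\qquad z_e\in C_e\ \ \forall e. \tag{2}$$

The tightest choice, $C_e=\operatorname{conv}T_e$, is the *hull relaxation*.

A *scalar line* is a device $\{(t,f(t)):a\le t\le b\}$ of one commodity, where $f$ is continuous, convex and strictly decreasing. It is a *wire* with limits $[a,b]$ if $f(t)=-t$. The networks of [9] consist of scalar lines with $d=1$. The relaxation used there satisfies $C_e\subseteq\hat T_e$ for $I=\{1\}$.

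**Definition 2** A device $T$ is *$I$-admissible* if, for every $u\in\hat T$ and $y\in T$, there exists $z\in T$ such that
$$u\wedge y\le z\preceq u. \tag{3}$$

The $\emptyset$-admissible devices are the convex ones. In general, (3) says that a relaxed operating point $u$ can be replaced by a true one, without losing any lower bound that $u$ shares with a true operating point $y$.

The contributions are as follows:

- **Geometry.** Admissibility is equivalent to a condition on prices, and passes from the devices to the injection region (Theorem 1).
- **Exactness.** The main theorem of [9] extends to feasible networks of $I$-admissible devices (Theorem 2).
- **Maximality.** It extends to no other family of devices, when wires are available (Theorem 3).
- **Explicit forms.** Theorems 4 and 5 identify the admissible devices of several natural kinds.

## 3 Main Results

Subsection 3.1 motivates Definition 2. Subsections 3.2 and 3.3 prove exactness, and Subsection 3.4 proves the converse. The last two subsections treat specific devices.

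### 3.1 Illustrative Examples

Let $d=1$. The proof in [9] rests on the *box property*: an injection region that contains $p$ and $\tilde p$ also contains $\mathcal B(p,\tilde p)$. This property does not suffice in general.

*Example 1:* Join two nodes by the line $\{(t,(1-t)^2):0\le t\le1\}$, let $\mathcal B=[-2,2]^2$, and add the convex constraint $p_1+p_2\ge1$. The remaining injections are $(0,1)$ and $(1,0)$. They are incomparable, so the box property holds. For the cost $e^{p_1}+e^{p_2}$, the optimal value is $1+e$. If the line is relaxed and the added constraint is kept, then $(\frac12,\frac12)$ becomes feasible and has the smaller cost $2\sqrt e$. Hence the extension to arbitrary box-preserving coupling constraints in [9, Theorem 6] needs a stronger hypothesis. ■

*Example 2:* Join nodes 1 and 2 by the line $\{(t,t^2-2t):0\le t\le1\}$, and nodes 2 and 3 by the convex device $\{(t,t):0\le t\le1\}$. Impose $p_1=\frac12$, $p_2=0$ and $0\le p_3\le 1$, and minimize $p_1+p_2+p_3$. The only feasible flow has $p_3=\frac34$. The hull relaxation can operate the line at $(\frac12,-\frac12)$, which gives $p_3=\frac12$. Thus two devices from different classes can destroy exactness when they are combined. ■

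### 3.2 Geometry of the Injection Region

Fix $I$ in this subsection and the next.

**Definition 3** A point $y\in T$ is *stationary* for a price vector $\pi$ if $\pi\cdot(z-y)\ge-o(\|z-y\|)$ as $z\to y$ in $T$.

**Theorem 1** *The following statements hold:*

1. *A device $T$ is $I$-admissible if and only if, for every $\pi$, every point stationary for $\pi$ is a global minimizer of $[\pi]\cdot z$ over $T$.*
2. *If all devices of a network are $I$-admissible, then so is $\mathcal P$.*

When $I$ contains all commodities, Part 2 implies the box property: for $p\le q\le\tilde p$, apply (3) with $u=q$ and $y=\tilde p$. We refer to the condition in Part 1 as the *price condition*, and prove the two directions separately.

**Lemma 1** *Every $I$-admissible device satisfies the price condition.*

*Proof:* Let $y$ be stationary for $\pi$, and let $x\in T$. Let $S$ be the set of terminals $i$ with label in $I$ and $\pi_i<0$. Put $q_i=\max\{x_i,y_i\}$ for $i\in S$ and $q_i=x_i$ otherwise. Then $q\in\hat T$.

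For $0<t\le1$, apply (3) with $u=y+t(q-y)$ to obtain $z^t\in T$. This point satisfies $\|z^t-y\|\le t\|q-y\|$. For $i\in S$, we have $z^t_i\ge y_i$, so $\pi_i(z_i^t-y_i)\le0$. For $i\notin S$, the relation $z^t\preceq u$ gives $\pi_i(z^t_i-y_i)\le t\pi_i(x_i-y_i)$. Therefore
$$t\,[\pi]\cdot(x-y)\ge\pi\cdot(z^t-y)\ge-o(t).$$
Divide by $t$ and let $t\to0$. ■

**Lemma 2** *Every device satisfying the price condition is $I$-admissible.*

*Proof:* Let $u\in\hat T$ and $y\in T$. Put $l_I=u_I\wedge y_I$ and $v=(u_I\vee y_I,\,y_J)\in\hat T$. For $t\in[0,1]$, let $u^t=(1-t)u+tv\in\hat T$. Consider the nonempty boxes
$$Q_t=\{z: z_I\ge l_I,\ z\preceq u^t\},$$
and let $\Delta(t)$ be the squared distance between $T$ and $Q_t$. Since $y\in Q_1$, we have $\Delta(1)=0$. We must show that $\Delta(0)=0$.

Fix $t$, and let $z\in T$ and $b\in Q_t$ be a closest pair. The point $z$ minimizes the squared distance to $b$ over $T$, so it is stationary for $\pi=z-b$. Since $b$ is the projection of $z$ onto $Q_t$,
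$$[\pi]=\big((z_I-u^t_I)^+,\ z_J-u^t_J\big).$$
By the price condition, $z$ minimizes the linear function $[\pi]$ over $T$. It also does so over $\hat T$, because $[\pi]_I\ge0$. Hence
$$\|[\pi]\|^2=[\pi]\cdot(z-u^t)\le0.$$
It follows that $z\preceq u^t$ and $\Delta(t)=\|(l_I-z_I)^+\|^2$. For any $s\in[0,1]$, the same point $z$ gives
$$\Delta(s)\le\Delta(t)+\|(z_I-u^s_I)^+\|^2+\|z_J-u^s_J\|^2\le\Delta(t)+(s-t)^2\|v-u\|^2 .$$
Summing over $m$ equal steps from 1 to 0 yields $\Delta(0)\le\|v-u\|^2/m$. Let $m\to\infty$. ■

*Proof of Theorem 1:* Lemmas 1 and 2 give Part 1. For Part 2, let $y\in\mathcal T$ and suppose that $Ay$ is stationary for $\pi$ in $\mathcal P$. Varying only the flows of device $e$ shows that $y_e$ is stationary for $A_e^{\mathsf T}\pi$ in $T_e$. The matrix $A_e^{\mathsf T}$ copies the price of each node to terminals with the same label, so $[A_e^{\mathsf T}\pi]=A_e^{\mathsf T}[\pi]$. By Lemma 1, $y_e$ minimizes $[\pi]\cdot A_ez_e$ over $T_e$. Summing over $e$ shows that $Ay$ minimizes $[\pi]\cdot p$ over $\mathcal P$. Now apply Lemma 2 to $\mathcal P$. ■

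### 3.3 Relationship Between VGNF and CVGNF

Call $F$ *$I$-monotone* if $p\preceq q$ implies $F(p)\le F(q)$. Call it *strictly $I$-monotone* if the inequality is strict whenever, in addition, $p\ne q$. A nondecreasing cost is $I$-monotone for every $I$.

**Theorem 2** *Suppose that VGNF is feasible, every $T_e$ is $I$-admissible, $C_e\subseteq\hat T_e$ for every $e$, and $F$ is $I$-monotone. Then:*

1. *VGNF and CVGNF have the same optimal value.*
2. *If $F$ is strictly $I$-monotone, they have the same set of optimal injection vectors.*
3. *If $x$ solves CVGNF and no $p\in\mathcal P\setminus\{Ax\}$ satisfies $p\preceq Ax$, then $x$ solves VGNF.*
4. *If $F$ is convex, every local minimum of VGNF is global.*

Scalar lines are admissible by Theorem 4 below. Parts 1–3 therefore recover [9, Theorem 2] without its Slater-type assumption, and without separability or convexity of the cost. Part 2 is stated for sets because the optimal injections need not be unique, as a wire with the cost $p_1+p_2$ shows. The proof uses two lemmas.

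**Lemma 3** *Coordinate projections of an $I$-admissible device, and its nonempty intersections with boxes, are $I$-admissible.*

*Proof:* For a projection, lift $u$ and $y$ to $\hat T$ and $T$, apply (3), and project.

For a box $Q=\mathcal B(a,b)$, let $y\in T\cap Q$ and $w\preceq u$ with $w\in\operatorname{conv}(T\cap Q)$. The point $u'=u\wedge b$ satisfies $w\preceq u'\preceq u$, so $u'\in\hat T\cap Q$. Applying (3) to $u'$ and $y$ gives $z\in T\cap Q$ with $u\wedge y=u'\wedge y\le z\preceq u$. ■

**Lemma 4** *Suppose that all devices are $I$-admissible. For every $x\in\prod_e\hat T_e$ and $y\in\mathcal T$, there exists $z\in\mathcal T$ such that*
$$x\wedge y\le z\le x\vee y,\qquad Ax\wedge Ay\le Az\preceq Ax. \tag{4}$$

*Proof:* Let $\mathcal T'=\mathcal T\cap\mathcal B(x\wedge y,x\vee y)$, which contains $y$. Applying (3) to each device shows that $\mathcal T'$ also contains a point $x'\preceq x$, and then $Ax'\preceq Ax$. By Lemma 3 and Theorem 1, $A\mathcal T'$ is $I$-admissible. Apply (3) to this set with the points $Ax$ and $Ay$. ■

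*Proof of Theorem 2:* Both minima are attained, by compactness. Let $x$ solve CVGNF, let $y$ be feasible for VGNF, and take $z$ from Lemma 4. Since $Ax$ and $Ay$ lie in $\mathcal B$, so does $Az$. Thus $z$ is feasible for VGNF and $F(Az)\le F(Ax)$. This proves Part 1.

Under strict monotonicity, optimality of $x$ forces $Az=Ax$. Conversely, every solution of VGNF solves CVGNF by Part 1. This proves Part 2.

For Part 3, choose $x'\in\mathcal T$ with $x'\preceq x$. The hypothesis gives $A(x-x')=0$. Since $x-x'\ge0$ and the columns of $A$ are standard unit vectors, $x=x'$.

For Part 4, let $y$ be feasible but not optimal, and put $x^t=y+t(x-y)$ for $0<t\le1$. Lemma 4, applied to $x^t$ and $y$, gives a feasible $z^t$ with $\|z^t-y\|\le t\|x-y\|$ and $F(Az^t)\le F(Ax^t)<F(Ay)$. Hence $y$ is not a local minimum. ■

For the general connection between exact relaxations and local minima, see [15].

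### 3.4 Characterization of the Exact Families

Let $\mathcal D$ be any family of devices. An *instance over $\mathcal D$* is a VGNF problem whose devices are wires or copies of members of $\mathcal D$. It is *standard* if $F(p)=\sum_iF_i(p_i)$ with convex, nondecreasing, piecewise linear $F_i$, and all costs, nodal bounds and wire limits have rational data. Members of $\mathcal D$ are specified in the input by name.

**Theorem 3** *Exactly one of the following alternatives holds:*

1. *There is a set $I$ such that all members of $\mathcal D$ are $I$-admissible. In this case, the hull relaxation gives the optimal value of every feasible instance over $\mathcal D$ with a nondecreasing cost.*
2. *There are $\varepsilon>0$ and a finite subfamily of $\mathcal D$ whose feasible standard instances with strictly increasing costs have two properties:*
   - *(a) there are such instances, with arbitrarily many nodes $n$, for which the hull relaxation underestimates the optimal value by at least $\varepsilon n$;*
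   - *(b) approximating the optimal value within the additive error $\varepsilon n$ is NP-hard.*

None of the $2^d$ classes contains another. Indeed, a strictly convex scalar line of commodity $c$ is $I$-admissible exactly when $c\in I$. The device $\{(t,t):0\le t\le1\}$ of commodity $c$ is $I$-admissible exactly when $c\notin I$; to see the failure for $c\in I$, take $u=(0,1)$ and $y=(1,1)$.

If $\mathcal D$ is finite and its members are finite unions of rational polytopes, then the hull relaxation of a standard instance is a linear program. Computing the optimal value of feasible standard instances is then either possible in polynomial time or NP-hard.

The proof constructs $I$ from $\mathcal D$. Its complement consists of the commodities for which a subnetwork can impose a positive price on disposal.

**Definition 4** A *one-port* is a standard instance over $\mathcal D$ in which one node, the *port*, has no cost and no bounds. Its *cost function* maps $s$ to the minimum cost when the port injection is $s$. A real function $\phi$ on an interval is *$c$-realizable* if, on every compact subinterval, it is a uniform limit of cost functions of one-ports whose ports have label $c$.

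A rational constant can be added to a cost function by means of an isolated node. A cost function can also be multiplied by a positive rational number.

To *attach* a one-port to a node with rational range $[a,b]$ and offset $t_0$, join the node to the port by a wire with limits $[a,b]$, and fix the port injection at $t_0$. If the one-port has cost function $\phi$, the attachment absorbs any $t\in[a,b]$ from the node at the cost $\phi(t_0+t)$.

For the rest of this subsection, let
$$J=\{c:\ \text{the function } s\mapsto s \text{ on } [0,\infty)\text{ is } c\text{-realizable}\}, \tag{5}$$
and let $I$ be its complement. For a terminal $i$ with label in $I$, put $\rho_i(t)=t^+$ and $\Pi_i=[0,1]$. For a terminal with label in $J$, put $\rho_i(t)=|t|$ and $\Pi_i=[-1,1]$.

**Lemma 5** *Let $i$ be a terminal of $T\in\mathcal D$, let $u_i\in\mathbb R$, and let $s$ denote a port injection in a given compact interval. With arbitrarily small uniform error, a subnetwork connected to terminal $i$ can produce any one of the following costs:*

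- *$\sigma(z_i-u_i)$ with $\sigma\in\Pi_i$, or $\rho_i(z_i-u_i)$, or $\rho_i(z_i-s)$, without restricting $z_i$;*
- *$z_i-s$, subject to the exact constraint $z_i\ge s$.*

*In addition, any rational lower bound can be imposed exactly on $z_i$.*

*Proof:* A wire leading to a node with cost $\sigma p$, where $\sigma\ge0$ is rational, absorbs $t$ at the cost $-\sigma t$. Thus linear costs with nonpositive slope can be approximated on any bounded range, for every commodity. For commodities in $J$, scaling and offsets give positive slopes as well.

Let $M$ be a large integer. Connect the terminal to a node with injection zero, and attach the cost $-\sigma t$ with range $[-M,M]$. This produces $\sigma z_i$, to which a constant can be added.

Next, connect the terminal to a node with injection $s$. Attach a supply with cost $-t$ and range $[-M,0]$. This alone produces $z_i-s$ subject to $z_i\ge s$. Attach also a sink with range $[0,M]$, whose cost is $0$ for a label in $I$ and $t$ for a label in $J$. The least total cost is then $\rho_i(z_i-s)$. Fixing $s$ at a rational number near $u_i$ approximates $\rho_i(z_i-u_i)$.

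A lower bound is imposed by inserting a wire and a node with injection zero in front of the terminal. ■

**Lemma 6** *Suppose that some $T\in\mathcal D$ is not $I$-admissible. Then, for some commodity $c$, there is a $c$-realizable function on a half-line $(-\infty,\tau]$ that is lower semicontinuous, left-continuous and not convex.*

*Proof:* Choose $u\in\hat T$ and $y\in T$ for which (3) has no solution.

*Case 1: no point $z\in T$ satisfies $z\preceq u$.* For $0\le j\le k$ and $\pi\in\prod_i\Pi_i$, define
$$G_j(\pi)=\min_{z\in T}\Big\{\sum_{i\le j}\rho_i(z_i-u_i)+\sum_{i>j}\pi_i(z_i-u_i)\Big\}.$$
Since $u\in\hat T$, we have $G_0(\pi)\le0$ for every such $\pi$. By the assumption of this case, $G_k>0$. Let $j\ge1$ be the least index such that $G_j(\pi)>0$ for some $\pi$, and fix this $\pi$. Put
$$\phi(s)=\min_{z\in T}\Big\{\sum_{i<j}\rho_i(z_i-u_i)+\rho_j(z_j-s)+\sum_{i>j}\pi_i(z_i-u_i)\Big\}.$$
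This function is realizable by Lemma 5. Its difference quotients lie in $-\Pi_j$, so it is continuous.

Suppose that $\phi$ is convex on $\mathbb R$. Then it has a subgradient $-\sigma$ at $u_j$, with $\sigma\in\Pi_j$. For every $z\in T$,
$$\sum_{i<j}\rho_i(z_i-u_i)+\sigma(z_j-u_j)+\sum_{i>j}\pi_i(z_i-u_i)\ \ge\ \phi(z_j)+\sigma(z_j-u_j)\ \ge\ \phi(u_j)=G_j(\pi)>0 .$$
This contradicts the minimality of $j$. Hence $\phi$ is not convex on $(-\infty,\tau]$ for large $\tau$.

*Case 2: some point $z\in T$ satisfies $z\preceq u$.* By compactness, there is a rational vector $l_I\le u_I\wedge y_I$ such that no $z\in T$ satisfies both $z\preceq u$ and $z_I\ge l_I$. Number the terminals with labels in $I$ first. Let $j$ be the least index such that no $z\in T$ satisfies $z\preceq u$ and $z_i\ge l_i$ for all $i\le j$. The label $c$ of terminal $j$ belongs to $I$.

The set $T'=\{z\in T:z_i\ge l_i\text{ for }i<j\}$ contains $y$. It also contains a point $x\preceq u$, and necessarily $x_j<l_j$. For $s\le l_j$, put
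$$\psi(s)=\min\Big\{z_j-s+\sum_{i\ne j}\rho_i(z_i-u_i):\ z\in T',\ z_j\ge s\Big\}.$$
This function is finite because $y$ is a candidate. It is $c$-realizable by Lemma 5 and lower semicontinuous by compactness. Since $\psi(s)+s$ is nondecreasing, $\psi$ is also left-continuous.

The point $x$ shows that $\psi(x_j)=0$. On the other hand, $\psi(l_j)>0$, because a zero value would give $z\in T'$ with $z_j=l_j\le u_j$ and $z\preceq u$.

Suppose that $\psi$ is convex. By left-continuity, there is a rational $t_0\in(x_j,l_j)$ with $\psi(t_0)>0$. The right derivative $\kappa$ of $\psi$ at $t_0$ is then finite and positive. Fix an integer $M>0$. For large $m$, attach $m$ one-ports to a new port, each with range $[0,M/m]$ and offset $t_0$, and each approximating $\psi$ within $m^{-2}$ on $[t_0,t_0+M/m]$. Together they can absorb any $s\in[0,M]$. Every way of doing so costs
$$m\psi(t_0)+\kappa s+o(1),$$
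uniformly as $m\to\infty$. After subtracting a constant and rescaling, we find that $s\mapsto s$ is $c$-realizable. By (5), $c\in J$, which is a contradiction. Hence $\psi$ is not convex. ■

We use the following known result [16, 17]. There is a constant $\delta>0$ such that, given a graph with $N$ vertices and maximum degree three, and an integer $K$, it is NP-hard to distinguish
$$\alpha\ge K\qquad\text{from}\qquad\alpha\le K-\delta N, \tag{6}$$
where $\alpha$ is the independence number. We may assume that $\delta\le\frac14$.

**Lemma 7** *If a function $\phi$ with the properties in Lemma 6 exists, then Alternative 2 of Theorem 3 holds.*

*Proof:* We first normalize $\phi$. Some chord lies strictly below $\phi$ at an intermediate point. The set of such points is open, by lower semicontinuity. Let $(a_0,b_0)$ be one of its components, and let $L$ be the affine function that agrees with $\phi$ at $a_0$ and $b_0$. On $(a_0,b_0)$, the function $L$ is at most the original chord, so $\phi>L$ there.

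Let $2\gamma>0$ be the minimum of $\phi-L$ on
$$H=\big[a_0+\tfrac{\delta}{6}(b_0-a_0),\ a_0+\tfrac56(b_0-a_0)\big],$$
and let $\eta=\gamma\delta/10$. Choose rational numbers $a<a_0$ and $b<b_0$, and put $\theta=(b-a)/3$. By left-continuity, they can be taken so close to $a_0$ and $b_0$ that $|\phi-L|\le\eta/2$ on $[a,a_0]\cup\{b\}$, that $\theta>0$, and that $a+\theta s\in H$ for $s\in[\delta,\frac52]$.

Fix a one-port whose cost function $\tilde\phi$ is within $\eta/2$ of $\phi$ on $[a,b]$. It uses finitely many members of $\mathcal D$. The function $\chi(s)=(\tilde\phi-L)(a+\theta s)$ is finite on $[0,3]$ and satisfies
$$\chi(0),\chi(3)\le\eta,\qquad \chi\ge-\eta\ \text{ on }[0,3],\qquad \chi\ge\gamma\ \text{ on }[\delta,\tfrac52]. \tag{7}$$

Now take an instance of (6). Add edges with a single endpoint until every vertex has degree three, and let $E$ be the resulting edge set. If $3K>|E|$, then $\alpha<K$, so assume that $0\le 3K\le|E|$. Build the following network, in which all new nodes and wires have the label of the port:

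- A hub has the fixed injection $3K\theta$.
- Each edge is represented by a node with injection zero.
- Each vertex is the port of its own copy of the one-port, with the injection fixed at $a$.
- Wires with limits $[0,\theta]$ lead from the hub to each edge node, and from each edge node to its endpoints.

The new nodes have zero cost. If vertex $v$ receives $\theta s_v$ through its three wires, then $s_v\in[0,3]$ and $\sum_vs_v=3K$. The least cost compatible with these amounts is
$$\Lambda+\sum_v\chi(s_v),\qquad \Lambda=(N-K)L(a)+KL(b).$$
The instance is feasible: send $\theta$ through each of $3K$ edge nodes to one of its endpoints. We need three estimates.

First, suppose that $\alpha\ge K$. We can take $s_v=3$ on an independent set of size $K$ and $s_v=0$ elsewhere. By (7), the optimal value is at most $\Lambda+\eta N$.

Second, suppose that $\alpha\le K-\delta N$. For any feasible flow, let $U=\{v:s_v>\frac52\}$. Each of the three wires entering a vertex of $U$ carries more than $\theta/2$, so $U$ is independent. Hence
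$$\sum_{v\notin U}s_v\ge3K-3|U|\ge3\delta N.$$
Vertices with $s_v<\delta$ contribute at most $\delta N$ to this sum. At least $4\delta N/5$ vertices therefore have $s_v\in[\delta,\frac52]$. By (7), the optimal value is at least $\Lambda+\frac45\gamma\delta N-\eta N=\Lambda+7\eta N$.

Third, the hull relaxation always has value at most $\Lambda+\eta N$. Indeed, each copy of the one-port can use a convex combination of its optimal flows for $s_v=0$ and $s_v=3$, and its nodal costs are convex.

The network has $n=O(N)$ nodes, and $\sum_i|p_i|=O(N)$ on $\mathcal B$. Add a small fixed positive rational multiple of $\sum_ip_i$ to the cost. This makes every nodal cost strictly increasing, and changes the objective by at most $\eta N$. The three bounds become $\Lambda+2\eta N$, $\Lambda+6\eta N$ and $\Lambda+2\eta N$.

Choose $\varepsilon>0$ such that $\varepsilon n\le\eta N$ for all these networks. An estimate with error at most $\varepsilon n$ decides (6) by comparison with any number within $\eta N/2$ of $\Lambda+4\eta N$. Such a number can be computed from fixed rational approximations of $L(a)$, $L(b)$ and $\eta$. This proves (b).

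For (a), take $r$ disjoint copies of the complete graph on four vertices, and let $K=2r$. Then $3K=|E|$ and $\alpha=K-N/4$. The second and third estimates give a gap of at least $4\eta N\ge\varepsilon n$. ■

*Proof of Theorem 3:* A wire is both a convex device and a scalar line, so it is $I$-admissible for every $I$. If all members of $\mathcal D$ are admissible for a common set, Theorem 2 gives Alternative 1 and excludes Alternative 2. Otherwise, some member is not admissible for the set $I$ determined by (5). Lemmas 6 and 7 then give Alternative 2. ■

### 3.5 Admissible Multi-Terminal Devices

Write $z(S)=\sum_{i\in S}z_i$. For a real submodular function $\nu$ on the subsets of the terminal set $V$, with $\nu(\emptyset)=0$, the *base polytope* is
$$\{z: z(S)\le\nu(S)\ \ \forall S\subseteq V,\quad z(V)=\nu(V)\}.$$
We use the greedy criterion [18]: a point $y$ of this polytope minimizes $\pi\cdot z$ if and only if $y(S)=\nu(S)$ for every sublevel set $S=\{i:\pi_i\le\tau\}$.

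**Theorem 4** *The following statements hold:*

1. *Let $Q$ be a box and $\Xi$ a compact convex set, both nonempty. Let $f(x,\xi)$ be continuous and convex on $Q\times\Xi$, and nonincreasing in $x$. Let $g$ be upper semicontinuous and nonincreasing on $Q$, with $f(x,\xi)\le g(x)$. Then*
$$T=\{(x,w,\xi):x\in Q,\ \xi\in\Xi,\ f(x,\xi)\le w\le g(x)\} \tag{8}$$
*is $I$-admissible if $x$ and $w$ have labels in $I$ and $\xi$ has labels in $J$. The variable $\xi$ may be absent.*
2. *Every $I$-admissible device with two terminals, both labeled in $I$, has the form (8) with scalar $x$ and no $\xi$.*
3. *Suppose that all labels of $T$ lie in $I$ and that $T$ is lossless, meaning $z(V)=0$ on $T$. Then $T$ is $I$-admissible if and only if it is a base polytope.*

*Proof of Part 1:* Since $f$ is convex, each $u=(u',u_0,\xi)\in\hat T$ satisfies $(x^1,w^1,\xi)\preceq u$ for some $(x^1,w^1,\xi)\in T$. Given $y=(x^2,w^2,\xi^2)\in T$, put $l'=u'\wedge x^2$ and $l_0=u_0\wedge w^2$.

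The box $Q'=Q\cap\mathcal B(l',u')$ has the lower corner $l'\le x^2$ and an upper corner that is at least $x^1$. Its closed subsets $\{x:f(x,\xi)\le u_0\}$ and $\{x:g(x)\ge l_0\}$ are therefore nonempty. They cover $Q'$, because $f\le g$ and $l_0\le u_0$. Since $Q'$ is connected, they share a point $x$. The intervals $[f(x,\xi),g(x)]$ and $[l_0,u_0]$ then share a point $w$, and $(x,w,\xi)$ satisfies (3).

*Proof of Part 2:* An admissible device with one terminal is an interval. By Lemma 3, the projection $Q$ of $T$ onto its first coordinate is an interval, and the section over each $s\in Q$ is an interval $[f(s),g(s)]$.

Let $s<s'$ in $Q$. Applying (3) to $u=(s',f(s))$ and $y=(s',f(s'))$ gives $f(s')\le f(s)$. Applying it to $u=(s,g(s)\vee g(s'))$ and $y=(s',g(s'))$ gives $g(s)\ge g(s')$.

By (3), $T+\mathbb R_+^2=\hat T$, so $f$ is convex. Compactness makes $g$ upper semicontinuous and $f$ lower semicontinuous. A finite, convex, lower semicontinuous function on a compact interval is continuous.

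*Proof of Part 3:* In a base polytope, a stationary point for $\pi$ is a minimizer. Every nonempty sublevel set of $\pi^+$ is a sublevel set of $\pi$. The greedy criterion thus gives the price condition.

Conversely, let $T$ be lossless and admissible. Then $T=\hat T\cap\{z:z(V)=0\}$, so $T$ is convex. The device $-T$ is admissible as well. To see this, let $x,y\in T$ and $u\ge-x$. Applying (3) in $T$ to $(-u)\vee y$ and $x$ gives $z\in T$ with $u\wedge(-y)\le-z\le u$.

By Lemma 1 for $T$ and $-T$, a minimizer $y$ for the price $\pi$ also minimizes the prices $\pi\vee0$ and $\pi\wedge0$. Adding a constant to all prices has no effect on a lossless device. We may therefore truncate $\pi$ from above and below at any two consecutive values of its entries, and $y$ remains a minimizer. It follows that $y$ maximizes $z(S)$ over $T$ for every sublevel set $S$ of $\pi$.

Put $\nu(S)=\max_{z\in T}z(S)$. For the price $\pi=-\mathbf 1_S-\mathbf 1_{S'}$, a minimizer $y$ satisfies
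$$\nu(S\cap S')+\nu(S\cup S')=y(S)+y(S')\le\nu(S)+\nu(S').$$
Thus $\nu$ is submodular, and its base polytope contains $T$. By the greedy criterion, every linear function has the same minimum over these two compact convex sets. Hence they are equal. ■

### 3.6 Multi-Port and Multi-Phase Power Networks

Consider a converter or control area with $x$ in a box and
$$w=-\sum_ix_i+\ell(x),$$
where the loss $\ell$ is convex and differentiable with $\partial\ell/\partial x_i\le1$. This is (8) with $f=g$ and no $\xi$, and $\ell$ need not be separable. Part 3 of Theorem 4 covers lossless substations with submodular group limits, in the spirit of polymatroidal networks [19]. Theorem 2 applies to every feasible interconnection of these devices and scalar lines. As in [9], no angle constraints are imposed around the cycles of the network.

A *$d$-phase line* is a device $\{(x,f(x)):x\in Q\}$, where $Q\subset\mathbb R^d$ is a box with nonempty interior and $f:Q\to\mathbb R^d$ is continuous. The terminals $x_c$ and $f_c$ have label $c$, and $f_c$ is strictly decreasing in $x_c$.

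**Theorem 5** *A $d$-phase line is $I$-admissible if and only if $f_c$ is a convex function of $x_c$ alone for every $c\in I$, and $f_J$ is an affine function of $x_J$ alone.*

*Proof:* A line of this form is a product of scalar lines with labels in $I$ and a convex device with labels in $J$. It is therefore $I$-admissible.

Conversely, suppose that the line is $I$-admissible. Let $a,b\in I$, and fix all inputs except $x_a$. By Lemma 3, the projection onto the terminals $(x_a,f_b)$ is admissible. Part 2 of Theorem 4 shows that $f_b$ is convex and nonincreasing in $x_a$.

If $b\ne a$, the projection onto $(f_a,f_b)$ is admissible too. It is the graph of a function, because $f_a$ is strictly decreasing in $x_a$. This function must be nonincreasing, so $f_b$ is nondecreasing in $x_a$. Hence $f_b$ does not depend on $x_a$, and we may write $f_c=f_c(x_c,x_J)$ for $c\in I$.

Now take $x,x'\in Q$, and let $y=(x',f(x'))$. Form $u$ by raising the entries of $(x,f(x))$ with labels in $I$ until $u_I\ge y_I$. By (3), there is $\tilde x\in Q$ such that
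$$\tilde x_J=x_J,\qquad f_J(\tilde x)=f_J(x),\qquad \tilde x_I\ge x'_I,\qquad f_I(\tilde x)\ge f_I(x'). \tag{9}$$
For $c\in I$, this gives
$$f_c(x'_c,x_J)\ge f_c(\tilde x_c,x_J)\ge f_c(x'_c,x'_J).$$
Exchanging $x_J$ and $x'_J$ shows that $f_c$ does not depend on $x_J$.

Finally, let $x'$ be the upper corner of $Q$. Then (9) forces $\tilde x_I=x'_I$, so $f_J$ does not depend on $x_I$. By Lemma 3, the projection onto the terminals with labels in $J$ is admissible, and hence convex. This projection is the graph of $f_J$, so $f_J$ is affine. ■

*Example 3:* Consider two phases that share a neutral conductor, modeled by
$$f_c(x)=-x_c+rx_c^2+r_0(x_1-x_2)^2,\qquad x\in[0,1]^2,\quad c=1,2,$$
where $r,r_0\ge0$ and $r+r_0<\frac12$. For $r_0=0$, the line is $\{1,2\}$-admissible. For $r_0>0$, each $f_c$ is non-affine and depends on both inputs, so the line is not $I$-admissible for any $I$. By Theorem 3, the optimal value of feasible networks of this one line and wires is NP-hard to approximate, for every fixed $r_0>0$. No wire in these networks joins different phases. ■

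## 4 Conclusions

The exactness theorem of [9] extends to every feasible network whose devices are $I$-admissible for a common set $I$ of commodities. The cost need only be lower semicontinuous and nondecreasing in those commodities. When wires are available, these $2^d$ classes are the only maximal exact families. Every family outside them has feasible instances with a linear relaxation gap, and its optimal value is NP-hard to approximate.

The classification concerns statements valid for all topologies, bounds and nondecreasing costs. A particular network of other devices may still have an exact relaxation. As in [9], feasibility is assumed, and the flows returned by the relaxation need not be feasible unless a condition such as Part 3 of Theorem 2 holds.
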